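# Power-Law Error Rates of the Kalman-like Estimator in Active Tracking of Slowly Switching States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state Markov chain can be tracked from Gaussian measurements by a Kalman-like estimator, which feeds a linear update back as if it were the posterior. Herein, the true error of this recursion is studied when the chain switches at a small rate $\epsilon$, so that the Bayes filter has error of order $\epsilon\ln(1/\epsilon)$. Suppose that the mean of some state lies outside the convex hull of the other means under every control, and that the map returning the estimate to the simplex never increases its largest component. Then every sensing strategy has mean-squared error at least of order $\epsilon^{\alpha}$, for an explicit $\alpha<1$.

Sharper results are derived for estimates that are clipped and renormalized. With affinely independent means and positive transition rates, $N$ samples per slot give the error exponent $(2\ln 2+o(1))/\ln N$, which vanishes as the measurements improve. For two states with distinct means, the exact order of the error and an order-optimal sensing strategy are determined. Two sensors that each give vanishing error can, when fused, make the estimator miss one state with probability tending to one, while the error that it reports tends to zero. Finally, for means in convex position, a modified update is shown to restore the order $\epsilon\ln(1/\epsilon)$.

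## I. Introduction

In active state tracking, a controller chooses which measurements to collect in order to follow a hidden state whose evolution it cannot influence. Zois and Mitra [1] study this problem for finite-state Markov chains with Gaussian measurements, with physical activity recognition as the main application. They employ the Kalman-like estimator of Zois, Levorato and Mitra [2], which builds on that of Baccarelli and Cusani [3]. The quality of an estimate $\mathbf p$ is measured by the trace of $\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^T$. This trace is the conditional mean-squared error (MSE) when $\mathbf p$ is the posterior, but the Kalman-like estimate only approximates the posterior.

In this paper, we ask what error the estimator actually makes when it runs on its own output, and whether better measurements reduce that error. We consider states that change slowly relative to the sampling rate, so that the approximation is iterated many times between transitions.

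Our setting differs from that of [1] in three respects:

1. The dynamic program of [1] applies one Kalman-like update to an exact Bayesian prediction. We analyze the closed recursion.
2. We distinguish the true error from the error that the estimator reports.
3. We account for the transformation that keeps the estimate in the simplex, which [2] calls for but leaves unspecified.

Slowly switching chains are well understood for the Bayes filter. Khasminskii and Zeitouni [4] found its asymptotic error probability, Golubev [5] found its asymptotic MSE, and Chigansky [6] studied its stability. More recently, sliding-window detectors were shown to attain the same error order [7], and an approximate filter operating on log-odds was compared with the Bayes filter in [8]. In contrast, we know of no previous error rate for the Kalman-like recursion in this regime.

Our exponents are roots of equations of the form $\mathbb E M^t=1$. Such roots govern the tails of random affine recursions, as shown by Kesten [9] and Goldie [10], and power functions with such exponents are used to study stochastic flows in [11]. We borrow these ideas, together with the standard method of bounding time averages through drifts [12]. Since our recursion is nonlinear and controlled, we prove the required bounds directly.

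We first prove a power-law lower bound that holds for all sensing strategies and a broad class of transformations. For clipping, we give two-sided bounds. They match for two states, and their exponents differ by an amount exponentially small in the number of samples for any number of states (under Assumption 1 below). For two states, we also find an order-optimal strategy and show that always using a Blackwell-dominant sensor can lose a power of $\epsilon$. Lastly, we modify the estimator so that it attains the Bayes order for means in convex position.

Section II defines the problem and Section III gives the lower bound. Section IV contains the two-sided results, Section V the modified estimator, and Section VI the conclusions. All proofs are in the Appendix.

**Notation.** Vectors and matrices are boldface, $p^i$ is the $i$th component of $\mathbf p$, $\mathcal P$ is the probability simplex, and $a_+=\max(a,0)$. The variable $w$ is standard normal. Positive constants $c,C$ may change between occurrences. They depend on the model, but not on $\epsilon$ or the horizon. We write $a\asymp b$ for $cb\le a\le Cb$.

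## II. Problem Definition

### A. System Model

The state $\mathbf x_k\in\{\mathbf e_1,\dots,\mathbf e_n\}$, $n\ge2$, is a Markov chain with column-stochastic transition matrix
$$\mathbf P=\mathbf I+\epsilon\boldsymbol\Lambda ,$$
where $\boldsymbol\Lambda$ is a fixed irreducible generator. The chain starts from its stationary law $\boldsymbol\pi$, which does not depend on $\epsilon$.

A *strategy* selects a control $\mathbf u_{k-1}$ from a finite set $\mathcal U$ as a function of $\mathbf y_0,\dots,\mathbf y_{k-1}$. It may depend on $k$, $\epsilon$ and the horizon. It is *passive* if it always selects the same control. Given the state path and the past measurements, with $\mathbf x_k=\mathbf e_i$ and $\mathbf u_{k-1}=\mathbf u$,
$$\mathbf y_k\sim\mathcal N(\mathbf m_i^{\mathbf u},\mathbf Q_i^{\mathbf u}),\qquad \mathbf Q_i^{\mathbf u}\succ0 .$$
We drop the superscript $\mathbf u$ when the control is clear. The symbol $\mathbb E_s$ denotes expectation over a single measurement $\mathbf y\sim\mathcal N(\mathbf m_s,\mathbf Q_s)$.

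### B. Review of the Kalman-like Estimator

Write $\mathbf q_k$ for the predicted estimate and $\mathbf p_k$ for the filtered estimate. For $\mathbf q\in\mathcal P$, let
$$\mathcal M=[\mathbf m_1,\dots,\mathbf m_n],\qquad \bar{\mathbf m}=\mathcal M\mathbf q,\qquad \boldsymbol\Sigma(\mathbf q)=\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^T,$$
$$\widetilde{\mathbf Q}=\sum_i q^i\mathbf Q_i,\qquad \mathbf S=\mathcal M\boldsymbol\Sigma\mathcal M^T+\widetilde{\mathbf Q},\qquad \mathbf G=\boldsymbol\Sigma\mathcal M^T\mathbf S^{-1}.$$
With these quantities evaluated at $\mathbf q_k$ and $\mathbf u_{k-1}$, the estimator of [1], [2] is
$$\tilde{\mathbf p}_k=\mathbf q_k+\mathbf G(\mathbf y_k-\bar{\mathbf m}),\qquad \mathbf p_k=\Gamma(\tilde{\mathbf p}_k),\qquad \mathbf q_{k+1}=\mathbf P\mathbf p_k,\qquad \mathbf q_0=\boldsymbol\pi. \tag{1}$$
Its first step is multiplicative:
$$\tilde p^{\,i}=q^i\xi_i,\qquad \xi_i(\mathbf q,\mathbf y)=1+(\mathbf m_i-\bar{\mathbf m})^T\mathbf S^{-1}(\mathbf y-\bar{\mathbf m}). \tag{2}$$
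The components of $\tilde{\mathbf p}$ sum to one but can be negative. The measurable map $\Gamma$ returns $\tilde{\mathbf p}$ to $\mathcal P$.

**Definition 1.** The map $\Gamma$ is *non-sharpening* if $\Gamma(\tilde{\mathbf p})^j\le\tilde p^{\,j}$ whenever $\tilde p^{\,j}$ is the unique largest component of $\tilde{\mathbf p}$.

Our main example is *clipping*, by which we always mean clipping followed by renormalization:
$$p^i=q^iM_i,\qquad M_i=\frac{(\xi_i)_+}{Z},\qquad Z=\sum_l q^l(\xi_l)_+\ge1. \tag{3}$$
Euclidean projection onto $\mathcal P$ is also non-sharpening. For $n=2$ it coincides with clipping, and every map that fixes $\mathcal P$ pointwise is non-sharpening.

### C. Performance Metrics

For a horizon $L$ and a process $X_k$, define
$$\langle X\rangle_s=\frac1L\sum_{k=1}^L\mathbb E\{X_k\mid\mathbf x_k=\mathbf e_s\}.$$
Let $\hat{\mathbf x}_k$ be a state with the largest component of $\mathbf p_k$. The true MSE, the detection error and the *reported variance* in state $s$ are
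$$\mathrm{MSE}_s=\langle\|\mathbf x-\mathbf p\|^2\rangle_s,\qquad \mathrm{PE}_s=\langle\mathbf 1_{\{\hat{\mathbf x}\ne\mathbf x\}}\rangle_s,\qquad V_s=\langle p^s(1-p^s)\rangle_s .$$
Overall errors are obtained by averaging with the weights $\pi_s$. For $n=2$, the average of $\operatorname{tr}\boldsymbol\Sigma(\mathbf p_k)$, which is the metric of [1], equals $2\sum_s\pi_sV_s$.

**All results hold for sufficiently small $\epsilon$, uniformly over horizons $L\ge1/\epsilon$.**

Our benchmark is the following special case of [4, Theorem 1].

**Fact 1** ([4]). *For passive sensing with pairwise distinct Gaussian laws $f_i$, the steady-state minimum error probability is*
$$(1+o(1))\,\epsilon\ln\frac1\epsilon\ \sum_{j}\sum_{i\ne j}\frac{\pi_j\Lambda_{ij}}{D(f_i\|f_j)} .$$

The minimum MSE has the same order, since $1-\max_ip^i\le1-\|\mathbf p\|^2\le2(1-\max_ip^i)$ on $\mathcal P$.

## III. A Lower Bound for All Sensing Strategies

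For $\mu\ge1$ and $\sigma>0$, the function $t\mapsto\mathbb E(\mu+\sigma w)_+^t$ is strictly convex. It is below one as $t\downarrow0$ and above one at $t=1$. Hence there is a unique $\kappa(\mu,\sigma)\in(0,1)$ with
$$\mathbb E(\mu+\sigma w)_+^{\kappa(\mu,\sigma)}=1. \tag{4}$$
The moment is below one for smaller $t>0$ and above one for larger $t$. Clearly, $\kappa$ is strictly decreasing in $\mu$. We set $\alpha(d)=\kappa(1,d)$.

**Lemma 1.**

1. *$\alpha(d)$ is strictly decreasing, and $\alpha(6)<1/2$.*
2. *$\kappa(1+bd,b)<\alpha(d)$ for all $b,d>0$.*
3. *As $d\to0$, $\alpha(d)\to1$ and $\kappa(1+d^2,d)\to0$. As $d\to\infty$, $\alpha(d)\ln d\to\ln2$.*

*Proof:* See Appendix A.

Let $h_s$ be the smallest Mahalanobis distance, over all controls, from the mean of state $s$ to the convex hull of the other means:
$$h_s=\min_{\mathbf u\in\mathcal U}\ \min_{\mathbf m\in\operatorname{conv}\{\mathbf m_i^{\mathbf u}:\,i\ne s\}}\big\|(\mathbf Q_s^{\mathbf u})^{-1/2}(\mathbf m-\mathbf m_s^{\mathbf u})\big\| .$$

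**Theorem 1.** *If $h_s>0$, then for every non-sharpening $\Gamma$ and every strategy,*
$$\mathrm{MSE}_s\ge c\,\epsilon^{\alpha(h_s)} .$$
*The constant $c$ depends on neither $\Gamma$ nor the strategy.*

*Proof:* See Appendix C.

Since $\alpha(h_s)<1$, the estimator loses a power of $\epsilon$ against the Bayes filter. The intuition is as follows. When the estimate is near the true vertex, a wrong component is multiplied in each slot by approximately $1+dw$. Like a likelihood ratio, this factor has mean one, but it can be negative. Removing its negative values raises its mean above one. A wrong component of size $\epsilon$ then grows to order one with probability about $\epsilon^{\alpha(d)}$, rather than about $\epsilon$. A better sensor has a larger $d$, which strengthens the effect.

**Remark 1.** For a control with affinely independent means, some affine map $T$ satisfies $T(\mathbf m_i)=\mathbf e_i$ for all $i$. Exponential averaging of $T(\mathbf y_k)$ with weight $\sqrt\epsilon$ has noise variance and mean-squared lag error both $O(\sqrt\epsilon)$. By Theorem 1, this constant-gain linear filter outperforms (1) with any non-sharpening $\Gamma$, for small $\epsilon$, once some $h_s\ge6$.

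## IV. Main Results

Throughout this section we make the following assumption. For $n=2$, it only requires clipping and distinct means.

**Assumption 1.** The map $\Gamma$ is clipping, all off-diagonal entries of $\boldsymbol\Lambda$ are positive, and the means $\mathbf m_1^{\mathbf u},\dots,\mathbf m_n^{\mathbf u}$ are affinely independent for every control $\mathbf u$.

### A. Error Rates

Two indices govern the error. The first describes how rarely the estimator abandons the true state, and the second how slowly it returns.

**Definition 2.** Fix a control, and let $\mathcal F_s=\{\mathbf q\in\mathcal P:q^s=0\}$. The *escape index* of state $s$ is
$$\alpha_s=\alpha(d_s),\qquad d_s=\max_{i\ne s}\|\mathbf Q_s^{-1/2}(\mathbf m_i-\mathbf m_s)\| .$$
Its *recovery index* at $\mathbf q\in\mathcal F_s$ is
$$\beta_s(\mathbf q)=\sup\{t\in(0,1]:\ \mathbb E_sM_s(\mathbf q,\mathbf y)^t\le1\}.$$
The infimum and supremum of $\beta_s(\mathbf q)$ over $\mathcal F_s$ are denoted by $\underline\beta_s$ and $\overline\beta_s$.

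**Theorem 2.** *Under Assumption 1, consider a passive strategy with $\overline\beta_s<1$. Then $\underline\beta_s>0$ and*
$$c\,\epsilon^{\alpha_s-\underline\beta_s}\le\frac{\mathrm{PE}_s}{1-\mathrm{PE}_s}\le C\,\epsilon^{\alpha_s-\overline\beta_s}.$$
*Moreover, $\mathrm{MSE}_s\asymp\mathrm{PE}_s$ and $V_s\asymp\epsilon^{\alpha_s}(1-\mathrm{PE}_s)$.*

*Proof:* See Appendix D.

The condition $\overline\beta_s<1$ always holds for two states, by (5) below. It also holds for any number of states once enough samples are taken, and the two exponents then nearly coincide.

**Corollary 1.** *Under Assumption 1, let each slot provide $N$ conditionally independent samples from one fixed sensor, and let $d_s$ refer to a single sample. There is $c_0>0$ such that, for every sufficiently large $N$ and all $\epsilon\le\epsilon_0(N)$,*
$$c_N\,\epsilon^{a_N}\le\mathrm{PE}_s,\ \mathrm{MSE}_s\le C_N\,\epsilon^{a_N-e^{-c_0N}},\qquad a_N=\alpha(\sqrt N d_s)=\frac{2\ln2+o(1)}{\ln N}.$$

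*Proof:* See Appendix E.

Thus, for each large $N$, any sufficiently larger sample size gives a *larger* error once $\epsilon$ is small enough. The order of limits matters here: the sample sizes are fixed before $\epsilon$ tends to zero.

### B. Two States

Let $n=2$, let $j$ be the state other than $s$, and put $\boldsymbol\Delta=\mathbf m_s-\mathbf m_j$. Then $\mathcal F_s=\{\mathbf e_j\}$ and $Z=1$ at $\mathbf e_j$, so the indices of a control $\mathbf u$ are explicit:
$$\alpha_s^{\mathbf u}=\kappa(1,d_s),\qquad \beta_s^{\mathbf u}=\kappa(1+d_j^2,\,b_s), \tag{5}$$
where $d_i^2=\boldsymbol\Delta^T\mathbf Q_i^{-1}\boldsymbol\Delta$ and $b_s=\|\mathbf Q_s^{1/2}\mathbf Q_j^{-1}\boldsymbol\Delta\|$.

**Theorem 3.** *Under Assumption 1 with $n=2$, fix $\delta_0>0$ and controls $\mathbf u(1),\mathbf u(2)$. Consider any strategy that selects $\mathbf u(i)$ whenever $q_k^i>1-\delta_0$. With $\alpha_s=\alpha_s^{\mathbf u(s)}$ and $\beta_s=\beta_s^{\mathbf u(j)}$,*
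$$\frac{\mathrm{PE}_s}{1-\mathrm{PE}_s}\asymp\epsilon^{\alpha_s-\beta_s},\qquad \mathrm{MSE}_s\asymp\epsilon^{(\alpha_s-\beta_s)_+},\qquad V_s\asymp\epsilon^{\max(\alpha_s,\beta_s)} ,$$
*where the constants may depend on $\delta_0$.*

*Proof:* See Appendix D.

In particular, $V_s\asymp\epsilon^{\beta_s}\,\mathrm{MSE}_s$. The reported error always tends to zero, and it always understates the true error by a power of $\epsilon$.

**Remark 2.** Theorem 3 covers passive strategies and fixed threshold rules. It also covers the myopic strategy of [1], driven by $\mathbf q_k$, when sensing cost has positive weight and one control is strictly cheapest. Indeed, the estimation term of the myopic cost lies between $0$ and $2q^1q^2$, so the cheapest control is selected near both vertices.

**Corollary 2.** *Under Assumption 1 with $n=2$, consider passive sensing.*

1. *If the measurement is scalar, or if $\mathbf Q_1=\mathbf Q_2$, then $\mathrm{PE}_1,\mathrm{PE}_2\to0$. For $\mathbf Q_1=\mathbf Q_2$ and $d=d_1=d_2$, the error exponent is $\alpha(d)-\kappa(1+d^2,d)$. It tends to $1$ as $d\to0$ and to $0$ as $d\to\infty$.*
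2. *For the pair of conditionally independent scalar sensors given by*
$$\mathbf m_1=\begin{bmatrix}0\\0\end{bmatrix},\quad \mathbf m_2=\begin{bmatrix}6\\1\end{bmatrix},\quad \mathbf Q_1=\begin{bmatrix}1&0\\0&400\end{bmatrix},\quad \mathbf Q_2=\begin{bmatrix}3600&0\\0&20\end{bmatrix},$$
*we have $\mathrm{PE}_1\to1$, $\mathrm{PE}_2\to0$ and $V_1,V_2\to0$.*

*Proof:* See Appendix F.

Either sensor in part 2 gives vanishing error when used alone, by part 1. When both are used, the estimator declares state 2 almost all the time. Its accuracy tends to $\pi_2$, which can be arbitrarily small, even though the model is specified correctly.

### C. Passive versus Active Sensing

We next optimize the true error over all strategies for $n=2$. Define
$$\gamma_s=\max_{\mathbf u\in\mathcal U}\alpha_s^{\mathbf u}-\min_{\mathbf u\in\mathcal U}\beta_s^{\mathbf u}.$$
The *window strategy* computes the state $\sigma_k$ that maximizes the likelihood of the last $\lceil K\ln(1/\epsilon)\rceil$ measurements, treating the state as constant over that window. If $q_k^{\sigma_k}\ge1/2$, it selects a control maximizing $\alpha_{\sigma_k}^{\mathbf u}$. Otherwise it selects a control minimizing $\beta_{\sigma_k}^{\mathbf u}$. Until the window is full, it acts arbitrarily.

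**Theorem 4.** *Under Assumption 1 with $n=2$, every strategy satisfies*
$$\frac{\mathrm{PE}_s}{1-\mathrm{PE}_s}\ge c\,\epsilon^{\gamma_s},\qquad \mathrm{MSE}_s\asymp\mathrm{PE}_s,\qquad s=1,2 .$$
*For a sufficiently large constant $K$, the window strategy attains the order of this lower bound in both states.*

*Proof:* See Appendix G.

Suppose that $\mathbf Q_1^{\mathbf u}=\mathbf Q_2^{\mathbf u}$ for all controls and that the separations $d^{\mathbf u}$ are not all equal. The control with the largest separation is Blackwell-dominant. For scalar measurements and equal sensing costs, always using it is optimal in the dynamic program of [1], by [1, Corollary 1].

For the closed recursion, this choice loses a power of $\epsilon$, because $\alpha$ is strictly decreasing. The window strategy instead selects the *least* informative sensor whenever the estimate agrees with the window.

## V. An Order-Optimal Modification

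The loss above comes from correcting the estimate after the update, which biases the multipliers. We avoid this bias by limiting the innovation symmetrically before the update, a device familiar from robust Kalman filtering [13]. Let $\boldsymbol\psi_B$ denote Euclidean projection onto the ball of radius $B$ about the origin. Replace the first two steps of (1) by
$$\mathbf p_k=\mathbf q_k+\eta\,\mathbf G\,\boldsymbol\psi_B(\mathbf y_k-\bar{\mathbf m}). \tag{6}$$

**Theorem 5.** *Suppose that $h_s>0$ for every $s$. There are $B,\eta>0$, depending only on the measurement model, such that (6) remains in $\mathcal P$ and, for every strategy and every state,*
$$\mathrm{MSE}_s+\mathrm{PE}_s\le C\,\epsilon\ln(1/\epsilon).$$

*Proof:* See Appendix H.

No estimator and strategy have an overall error of smaller order. This follows by applying Fact 1 to an observer who receives an independent measurement from every control in each slot, over the infinite past.

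## VI. Conclusions

We analyzed the Kalman-like estimator as a closed recursion for slowly switching chains. Under Assumption 1, its two-state error is set by the difference between an escape index and a recovery index. Improving or adding a sensor can reduce this difference, and adding one can make it negative, while the reported error still vanishes. Limiting and damping the innovation restores the Bayes order for means in convex position. For three or more states, we bracketed the error exponent and found its behavior for large sample sizes. Its exact value at a fixed sample size remains open.

## Appendix

### A. Proof of Lemma 1

Fix $d>0$, put $t=\alpha(d)$, and let $g(z)=\mathbb E(z+w)_+^t$. With $\varphi$ the standard normal density, differentiation under the integral and integration by parts give
$$g''+zg'=\int_0^\infty x^t\,[x(x-z)-1]\,\varphi(x-z)\,dx=t\,g .$$
Thus $\mathcal Lg=0$, where $\mathcal Lf=f''+zf'-tf$. Consequently, $\mathcal L(\phi g)=g\phi''$ at every critical point of a smooth function $\phi$. Also, $g(z)/z^t\to1$ as $z\to\infty$.

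*Part 1.* Let $\phi=z^t/g$. Since $\mathcal Lz^t=t(t-1)z^{t-2}<0$, the function $\phi$ has no local minimum on $(0,\infty)$. As $\phi(1/d)=\phi(\infty)=1$, it exceeds one on $(1/d,\infty)$. For $d'<d$ we obtain $\mathbb E(1+d'w)_+^t=1/\phi(1/d')<1$, so $\alpha(d')>\alpha(d)$.

Furthermore, $\mathbb Ew_+^{1/2}=0.411\ldots$, so $\mathbb E(1+6w)_+^{1/2}>0.41\sqrt6>1$. Hence $\alpha(6)<1/2$.

*Part 2.* For $b\ge d$, we have $\kappa(1+bd,b)<\alpha(b)\le\alpha(d)$. For $b<d$, let $\phi=(z-d)^t/g$, so that
$$\mathbb E(1+bd+bw)_+^t=1/\phi(d+1/b).$$
The case $b=d$ gives $\phi(d+1/d)<1$, and $\phi(\infty)=1$. For $z\ge d+1/d$,
$$\mathcal L(z-d)^t=t(z-d)^{t-2}\,[\,t-1+d(z-d)\,]>0 .$$
Hence $\phi$ has no local maximum on $(d+1/d,\infty)$ and stays below one there. This proves the claim.

*Part 3.* For fixed $t\in(0,1)$ and $a\in\{0,1\}$, Taylor expansion gives
$$\mathbb E(1+ad^2+dw)_+^t=1+t\Big(a-\frac{1-t}2\Big)d^2+o(d^2).$$
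For small $d$, this is below one if $a=0$ and above one if $a=1$. Both limits at zero follow.

As $d\to\infty$, every fixed positive moment of $(1+dw)_+$ diverges, so $\alpha(d)\to0$. By (4) and dominated convergence, $d^{-\alpha(d)}=\mathbb E(1/d+w)_+^{\alpha(d)}\to1/2$. ∎

### B. Auxiliary Lemmas

Fix $s$ and write $\langle\cdot\rangle=\langle\cdot\rangle_s$. One step of the recursion takes $\mathbf q$ to $\mathbf p$ and then to $\mathbf q'=\mathbf P\mathbf p$. We have
$$q'^{\,i}\ge(1-C\epsilon)p^i,\qquad \|\mathbf q'-\mathbf p\|\le C\epsilon . \tag{7}$$
On $\mathcal P$, the matrix $\mathbf S$ is Lipschitz and satisfies $c\mathbf I\preceq\mathbf S\preceq C\mathbf I$. With $Y=1+\|\mathbf y\|$, it follows that
$$|\xi_i(\mathbf q,\mathbf y)|\le CY,\qquad |\xi_i(\mathbf q,\mathbf y)-\xi_i(\mathbf q^\circ,\mathbf y)|\le CY\|\mathbf q-\mathbf q^\circ\| . \tag{8}$$
The *drift* of a function $W$ is $\mathcal DW(\mathbf q,\mathbf u)=\mathbb E_sW(\mathbf q')-W(\mathbf q)$. Inside $\langle\cdot\rangle$, it is evaluated at $(\mathbf q_k,\mathbf u_{k-1})$.

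**Lemma 2.** *If $|W(\mathbf q_k)|\le H$ for all $k$, then $|\langle\mathcal DW\rangle|\le CH\epsilon$ under every strategy.*

*Proof:* We have
$$\pi_sL\langle\mathcal DW\rangle=\sum_{k=1}^L\mathbb E\big\{\mathbf 1_{\{\mathbf x_k=\mathbf e_s\}}\,[W(\mathbf q_{k+1})-W(\mathbf q_k)]\big\}.$$
Replace the indicator multiplying $W(\mathbf q_{k+1})$ by $\mathbf 1_{\{\mathbf x_{k+1}=\mathbf e_s\}}$. Each term changes by at most $H\Pr(\mathbf x_{k+1}\ne\mathbf x_k)\le CH\epsilon$. The new sum telescopes and has absolute value at most $2H$. Divide by $\pi_sL$ and use $L\ge1/\epsilon$. ∎

By Lemma 2 and (7), every fixed Lipschitz function $f$ satisfies
$$\langle f(\mathbf p)\rangle=\langle f(\mathbf q)\rangle+O(\epsilon). \tag{9}$$

**Lemma 3.** *Fix $t\in(0,1]$ and let $\rho>0$. Suppose that, under $\mathbb E_s$, the variable $\zeta^\circ$ is Gaussian with variance at least $c$, and that $|\zeta-\zeta^\circ|\le C\rho Y$. Then $\mathbb E_s|\zeta_+^t-(\zeta^\circ)_+^t|\le C\rho$.*

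*Proof:* For real $a,b$ not both zero,
$$|a_+^t-b_+^t|\le|a-b|\max(|a|,|b|)^{t-1}.$$
For $a>b\ge0$, this follows from $b^t\ge ba^{t-1}$. For opposite signs, it follows from $|a-b|\ge\max(|a|,|b|)$. The remaining cases are symmetric or trivial.

It therefore suffices to bound $\mathbb E_s\{Y|\zeta^\circ|^{t-1}\}$. Choose $\theta>1$ with $\theta(1-t)<1$. The density of $\zeta^\circ$ is bounded, so $\mathbb E_s|\zeta^\circ|^{\theta(t-1)}\le C$. Since $Y$ has all moments, Hölder's inequality completes the proof. ∎

### C. Proof of Theorem 1

Put $t=\alpha(h_s)$, $\rho=1-q^s$ and $\rho'=1-q'^{\,s}$. Since state $s$ is not absorbing, every entry of row $s$ of $\mathbf P$ is at most $1-c\epsilon$. Hence $\rho,\rho'\ge c\epsilon$ for $k\ge1$. By (7), also $\rho'\ge(1-C\epsilon)(1-p^s)$.

Suppose that $\rho<\delta$, where $\delta$ is a small constant. Write $\mathbf q=(1-\rho)\mathbf e_s+\rho\boldsymbol\nu$, with $\boldsymbol\nu\in\mathcal P$ and $\nu^s=0$. Define
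$$\zeta=\sum_l\nu^l\xi_l(\mathbf q,\mathbf y),\qquad \zeta^\circ=\sum_l\nu^l\xi_l(\mathbf e_s,\mathbf y)=1+(\mathcal M\boldsymbol\nu-\mathbf m_s)^T\mathbf Q_s^{-1}(\mathbf y-\mathbf m_s).$$
Then $1-\tilde p^{\,s}=\rho\zeta$. Under every control, $\zeta^\circ\sim\mathcal N(1,d^2)$ with $h_s\le d\le C$. By Lemma 1, $t\ge\alpha(d)$, so
$$\mathbb E_s(\zeta^\circ)_+^t\ge1,\qquad \mathbb E_s(\zeta^\circ)_+\ge1+c .$$
For small $\delta$, the Gaussian variable $\zeta$ has bounded mean and variance bounded below. Hence $\Pr(\zeta\le0)\ge c$.

Let $T=\sum_{l\ne s}|\tilde p^{\,l}|\le C\rho Y$. If $T<1/2$, then $\tilde p^{\,s}$ is the unique largest component, and Definition 1 gives $1-p^s\ge\rho\zeta_+$. Therefore, for $\tau\in\{t,1\}$ and every value of $T$,
$$(\rho')^\tau\ge(1-C\epsilon)(1-2T)\,\rho^\tau\zeta_+^\tau+(c\epsilon)^\tau\mathbf 1_{\{\zeta\le0\}} .$$
Taking expectations, and using (8), Lemma 3 and $\epsilon\le C\rho$, we obtain
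$$\mathbb E_s(\rho')^\tau\ge\rho^\tau\big[\mathbb E_s(\zeta^\circ)_+^\tau-C\rho\big]+c\epsilon^\tau .$$
For $W=\rho^t+\rho$ and sufficiently small $\delta$, this yields
$$\mathcal DW\ge c\epsilon^t+c\rho-C\rho^{1+t}\ge c\epsilon^t\qquad\text{when }\rho<\delta .$$
Elsewhere $\mathcal DW\ge-2$. With $b=\langle\mathbf 1_{\{\rho\ge\delta\}}\rangle$, Lemma 2 gives $c\epsilon^t(1-b)-2b\le C\epsilon$. Since $t<1$, we conclude that $b\ge c\epsilon^t$. Finally, by (9),
$$\mathrm{MSE}_s\ge\langle(1-p^s)^2\rangle\ge\delta^2b-C\epsilon\ge c\epsilon^t .\qquad∎$$

### D. Proofs of Theorems 2 and 3

Assumption 1 is in force, so $q_k^i\ge c\epsilon$ for all $i$ and all $k\ge1$. We treat the regions $q^s\approx1$ and $q^s\approx0$ together. Let $I$ be either $\{i:i\ne s\}$ (the *correct side*) or $\{s\}$ (the *wrong side*). Put
$$\rho(\mathbf q)=\sum_{i\in I}q^i,\qquad \mathcal F=\{\mathbf q\in\mathcal P:\rho(\mathbf q)=0\},\qquad r=\rho(1-\rho)=q^s(1-q^s).$$
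Thus $\mathcal F=\{\mathbf e_s\}$ on the correct side and $\mathcal F=\mathcal F_s$ on the wrong side.

For $i\in I$ and $\mathbf q$ in or near $\mathcal F$, affine independence keeps $\bar{\mathbf m}$ away from $\mathbf m_i$. Hence $\xi_i$ is Gaussian with bounded mean and variance bounded below, and
$$\Pr(M_i=0)\ge c. \tag{10}$$
By Hölder's inequality, $\mathbb E_sM_i^t\le(1-c)^{1-t}C^t<1$ for all small $t$, uniformly on $\mathcal F$. This shows that $\underline\beta_s>0$.

Every $\mathbf q$ lies within distance $2\rho$ of some $\mathbf q^\circ\in\mathcal F$. By (8) and $Z\ge1$, the factor $Z^{-t}$ differs by at most $C\rho Y$ between these two points. Lemma 3 then gives, for $i\in I$ and fixed $t\in(0,1]$,
$$\big|\mathbb E_sM_i(\mathbf q,\mathbf y)^t-\mathbb E_sM_i(\mathbf q^\circ,\mathbf y)^t\big|\le C\rho . \tag{11}$$

**Lemma 4.** *Suppose that $\overline\beta_s<1$ for every control. Fix a side, a set $\mathcal V\subseteq\mathcal U$, and numbers $\delta_0>0$ and $t\in(0,1)$. Call a slot exceptional if $\rho(\mathbf q_k)<\delta_0$ and $\mathbf u_{k-1}\notin\mathcal V$. Assume that $\langle\mathbf 1_{\mathrm{exc}}\rangle\le C\omega$, where $\omega=\epsilon\ln(1/\epsilon)$.*

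*(a) If some $i\in I$ has $\mathbb E_sM_i^t\ge1$ on $\mathcal F\times\mathcal V$, then $\epsilon^t\langle1-\rho\rangle\le C(\langle r\rangle+\omega)$.*

*(b) If every $i\in I$ has $\mathbb E_sM_i^t\le1$ on $\mathcal F\times\mathcal V$, then $\langle r\rangle\le C(\epsilon^t\langle1-\rho\rangle+\omega)$.*

*Proof:* Let $\delta<\min(\delta_0,1/2)$ be a sufficiently small constant.

(a) Take $W=(q^i)^t(1-\rho)$. Since $q'^{\,i}\ge c\epsilon$, (7) gives
$$W(\mathbf q')\ge(q'^{\,i})^t-\rho(\mathbf q')\ge(1-C\epsilon)(q^iM_i)^t+(c\epsilon)^t\mathbf 1_{\{M_i=0\}}-\rho(\mathbf q').$$
Moreover, $\epsilon\le C\rho$ and $\mathbb E_s\rho(\mathbf q')\le C\rho$. In a non-exceptional slot with $\rho<\delta$, (10) and (11) thus imply $\mathcal DW\ge c\epsilon^t-Cr$.

If $\rho\ge\delta$, then $\mathcal DW\ge-W\ge-r/\delta$. In all cases $\mathcal DW\ge-1$. Since $1-\rho\le\mathbf 1_{\{\rho<\delta\}}+r/\delta$, these bounds combine to
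$$\mathcal DW\ge c\epsilon^t(1-\rho)-Cr-C\,\mathbf 1_{\mathrm{exc}} .$$
Lemma 2 proves (a).

(b) Let $\mathcal B=\{\mathbf q:\delta\le q^s\le1-\delta\}$. We proceed in three steps.

*Step 1: $\langle r\rangle$ is controlled by the time spent in $\mathcal B$.* On either side and for every control, $\mathbb E_sM_i>1$ on $\mathcal F$ for all $i\in I$. On the correct side, this holds because $M_i$ is the positive part of a nondegenerate Gaussian variable of mean one. On the wrong side, it follows from $\overline\beta_s<1$. By compactness, (8) and (11),
$$\mathbb E_s\rho(\mathbf p)\ge(1+c)\rho,\qquad \mathbb E_s\rho(\mathbf p)^2\le C\rho^2\qquad\text{when }\rho<\delta . \tag{12}$$
Applying (12) on both sides gives $\mathcal Dr\ge cr-C\epsilon$ outside $\mathcal B$. Inside $\mathcal B$, we have $\mathcal Dr\ge-1$. Lemma 2 yields
$$\langle r\rangle\le C(\langle\mathbf 1_{\mathcal B}\rangle+\epsilon). \tag{13}$$

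*Step 2: either side can be reached from $\mathcal B$ in one slot.* By affine independence, each control admits a vector $\mathbf v$ with
$$\mathbf v^T(\mathbf m_s-\mathbf m_i)=1\qquad\text{for all }i\ne s. \tag{14}$$
At $\mathbf y=\bar{\mathbf m}+\theta\mathbf S\mathbf v$, we have $\xi_s=1+\theta(1-q^s)$ and $\xi_i=1-\theta q^s$ for $i\ne s$. For $\mathbf q\in\mathcal B$, one of the choices $\theta=\pm2/\delta$ therefore makes $\xi_i\le-1$ for all $i\in I$.

These points $\mathbf y$ lie in a bounded set, and the $\xi_i$ are uniformly Lipschitz in $\mathbf y$. So the same $\xi_i$ remain negative on a ball of fixed radius. Consequently, $\Pr(\rho(\mathbf p)=0)\ge c$ on $\mathcal B$, under every control.

*Step 3: bounding the time spent in $\mathcal B$.* Define
$$W_0(\mathbf q)=\sum_{i\in I}\Big[(q^i)^t-\frac{q^i}2\Big],\qquad W=\min\Big(W_0,\frac{\delta^t}2\Big).$$
Note that $W_0\ge\rho^t/2$. In a non-exceptional slot with $\rho<\delta$, (11) and (12) give
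$$\mathbb E_sW_0(\mathbf p)\le W_0(\mathbf q)+C\rho^{1+t}-c\rho\le W_0(\mathbf q).$$
By Jensen's inequality, $\mathbb E_sW(\mathbf p)\le W(\mathbf q)$. By (7), $|W(\mathbf q')-W(\mathbf p)|\le C\epsilon^t$. Hence $\mathcal DW\le C\epsilon^t$ in such slots.

If $\rho\ge\delta$, then $W(\mathbf q)=\delta^t/2$ is maximal, so $\mathcal DW\le0$. On $\mathcal B$, Step 2 gives $W(\mathbf q')\le C\epsilon^t$ with probability at least $c$, so $\mathcal DW\le-c$. Altogether,
$$\mathcal DW\le C\epsilon^t(1-\rho)-c\,\mathbf 1_{\mathcal B}+\mathbf 1_{\mathrm{exc}} .$$
Lemma 2 and (13) prove (b). ∎

*Combining the two sides.* Put $A=\langle q^s\rangle$, $E=1-A$ and $R=\langle r\rangle$. Suppose that (a) and (b) apply on the correct side with exponents $\overline a$ and $\underline a$, respectively. Suppose also that they apply on the wrong side with exponents $\overline b$ and $\underline b$.

Adding the two instances of (a) gives $R+\omega\ge c\,\epsilon^{\max(\overline a,\overline b)}$. This exponent is below one, so $\omega=o(R)$ and the terms $\omega$ can be absorbed:
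$$c\,\epsilon^{\overline a}A\le R\le C\epsilon^{\underline a}A,\qquad c\,\epsilon^{\overline b}E\le R\le C\epsilon^{\underline b}E . \tag{15}$$
In particular, $\epsilon=o(R)$, $R=o(A)$ and $R=o(E)$.

We now pass to the performance metrics. If $\hat{\mathbf x}\ne\mathbf e_s$, then $p^s\le1/2$, and otherwise $p^s\ge1/n$. Hence
$$\big|\mathbf 1_{\{\hat{\mathbf x}\ne\mathbf e_s\}}-(1-p^s)\big|\le n\,p^s(1-p^s).$$
Also, $(1-p^s)^2\le\|\mathbf e_s-\mathbf p\|^2\le2(1-p^s)^2$, where $(1-p^s)^2=(1-p^s)-p^s(1-p^s)$. Together with (9), these relations give
$$\mathrm{PE}_s\asymp\mathrm{MSE}_s\asymp E,\qquad 1-\mathrm{PE}_s\asymp A,\qquad V_s\asymp R . \tag{16}$$
By (15) and (16),
$$c\,\epsilon^{\overline a-\underline b}\le\frac{\mathrm{PE}_s}{1-\mathrm{PE}_s}\le C\epsilon^{\underline a-\overline b}. \tag{17}$$

*Proof of Theorem 2.* Restrict $\mathcal U$ to the control in use, so that no slot is exceptional. At $\mathbf e_s$, each $M_i$ with $i\ne s$ has the law of $(1+dw)_+$ for some $d\le d_s$, with equality for at least one $i$. By Lemma 1, we may take $\underline a=\overline a=\alpha_s$.

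On $\mathcal F_s$, the function $t\mapsto\mathbb E_sM_s^t$ is continuous, convex and below one near zero. It is therefore at most one on $(0,\beta_s(\mathbf q)]$ and at least one on $[\beta_s(\mathbf q),1]$. We may thus take $\underline b=\underline\beta_s$ and $\overline b=\overline\beta_s$. Relations (15)–(17) give the theorem. ∎

*Proof of Theorem 3.* By (5), all recovery indices are below one. Take $\mathcal V=\{\mathbf u(s)\}$ on the correct side and $\mathcal V=\{\mathbf u(j)\}$ on the wrong side. No slot is exceptional, and (15) becomes $R\asymp\epsilon^{\alpha_s}A\asymp\epsilon^{\beta_s}E$. Since $A+E=1$, we get $R\asymp\epsilon^{\max(\alpha_s,\beta_s)}$. The claims follow from (16). ∎

### E. Proof of Corollary 1

For $N$ stacked samples, the predictive covariance is $\mathbf 1\mathbf 1^T\otimes\mathcal M\boldsymbol\Sigma\mathcal M^T+\mathbf I\otimes\widetilde{\mathbf Q}$. Substitution in (2) shows that the update coincides with the one based on the sum of the samples divided by $\sqrt N$. We may therefore work with means $\sqrt N\mathbf m_i$ and covariances $\mathbf Q_i$. The constants below do not depend on $N$.

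Fix $\mathbf q\in\mathcal F_s$. In state $s$, the innovation is $\mathbf z=\boldsymbol\Delta+\mathbf n$, where
$$\boldsymbol\Delta=\sqrt N\Big(\mathbf m_s-\sum_iq^i\mathbf m_i\Big),\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf Q_s).$$
Choose $\mathbf v$ as in (14) for the original means. Then $\mathbf v^T\boldsymbol\Delta=\sqrt N$. Since $\mathbf v^T\mathbf m_i$ is constant on the support of $\mathbf q$, we have $\mathbf v^T\mathbf S\mathbf v=\mathbf v^T\widetilde{\mathbf Q}\mathbf v\le C$. The Cauchy–Schwarz inequality gives
$$a:=\boldsymbol\Delta^T\mathbf S^{-1}\boldsymbol\Delta\ge cN .$$

Since $\mathbf S\succeq c\mathbf I$, for large $N$ the event $\mathbf n^T\mathbf S^{-1}\mathbf n\le a/4$ fails with probability at most $\theta=e^{-cN}<1/2$. On this event, $\xi_s\ge1+a/2$ and
$$Z^2\le\sum_lq^l\xi_l^2=1+\mathbf z^T\mathbf S^{-1}(\mathbf S-\widetilde{\mathbf Q})\mathbf S^{-1}\mathbf z\le1+\mathbf z^T\mathbf S^{-1}\mathbf z\le1+\frac{9a}4 .$$
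Thus $M_s\ge e$ on this event when $N$ is large. For $t\ge2\theta$, we obtain $\mathbb E_sM_s^t\ge(1-\theta)(1+2\theta)>1$.

Hence $\overline\beta_s\le2\theta\le e^{-c_0N}$ for a suitable $c_0>0$ and all large $N$. Theorem 2 gives the bounds, and Lemma 1 gives the expansion of $a_N$. ∎

### F. Proof of Corollary 2

*Part 1.* In both cases, $d_j^2=b_sd_s$. By (5) and Lemma 1,
$$\beta_s=\kappa(1+b_sd_s,b_s)<\alpha(d_s)=\alpha_s .$$
Theorem 3 shows that both errors vanish. For equal covariances, $b_s=d$, and the stated limits follow from Lemma 1.

*Part 2.* Here $d_1^2=36+1/400$, so $\alpha_1<1/2$ by Lemma 1. Furthermore, $d_2^2=0.06$ and $b_1^2=1+600^{-2}$. The variable $\xi=1.06+b_1w$ has $\Pr(\xi>0)<0.86$ and $\mathbb E\xi_+<1.14$. By the Cauchy–Schwarz inequality,
$$\mathbb E\xi_+^{1/2}\le\sqrt{0.86\cdot1.14}<1 .$$
Hence $\beta_1>1/2>\alpha_1$.

For state 2, we have $b_2\ge360>d_2$, so $\beta_2<\alpha(b_2)<\alpha(d_2)=\alpha_2$. Theorem 3 gives all three conclusions. ∎

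### G. Proof of Theorem 4

For an arbitrary strategy, apply Lemma 4 with $\mathcal V=\mathcal U$ on both sides, so that no slot is exceptional. We may take $\overline a$ and $\underline a$ to be the maximum and minimum of $\alpha_s^{\mathbf u}$. Likewise, we may take $\overline b$ and $\underline b$ to be the maximum and minimum of $\beta_s^{\mathbf u}$. Then (16) and (17) give the first claim.

For the window strategy, let $m=\lceil K\ln(1/\epsilon)\rceil$, and let $\chi<1$ be the largest Bhattacharyya coefficient $\int\sqrt{f_1^{\mathbf u}f_2^{\mathbf u}}$ over all controls. Condition on a state path that equals $\mathbf e_s$ in slots $k-m,\dots,k$. By successive conditioning, the product of the $m$ factors $\sqrt{f_j/f_s}$ in the window has expectation at most $\chi^m$, however the controls were chosen. Markov's inequality gives
$$\Pr(\mathbf e_{\sigma_k}\ne\mathbf x_k)\le Cm\epsilon+\chi^m\le C\omega$$
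as soon as $K\ge1/\ln(1/\chi)$. The first $m$ slots form a fraction at most $m\epsilon\le C\omega$ of the horizon.

Lemma 4 therefore applies with $\mathcal V$ consisting of the selected maximizer of $\alpha_s^{\mathbf u}$ on the correct side, and of the selected minimizer of $\beta_s^{\mathbf u}$ on the wrong side. Both exponents in (17) then equal $\gamma_s$. ∎

### H. Proof of Theorem 5

The update (6) reads $p^i=q^i(1+\theta_i)$, where
$$\theta_i=\eta\,(\mathbf m_i-\bar{\mathbf m})^T\mathbf S^{-1}\boldsymbol\psi_B(\mathbf y-\bar{\mathbf m}).$$
We have $\sum_iq^i\theta_i=0$ and $|\theta_i|\le C\eta B$. We first choose $B$, and then choose $\eta$ small enough that $|\theta_i|\le1/2$. This keeps $\mathbf p$ in $\mathcal P$.

Let $\boldsymbol\Delta=\mathbf m_s-\bar{\mathbf m}$ and $\mathbf n=\mathbf y-\mathbf m_s$. The map $\mathbf z\mapsto\mathbf z-\boldsymbol\psi_B(\mathbf z)$ is odd, is $2$-Lipschitz, and vanishes on the ball of radius $B$. Its value at $\mathbf n$ has mean zero. Comparing its values at $\boldsymbol\Delta+\mathbf n$ and $\mathbf n$ gives
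$$\big\|\mathbb E_s\boldsymbol\psi_B(\boldsymbol\Delta+\mathbf n)-\boldsymbol\Delta\big\|\le2\|\boldsymbol\Delta\|\,\Pr(\|\mathbf n\|>B-\|\boldsymbol\Delta\|).$$
Since $\boldsymbol\Delta$ is bounded, a sufficiently large $B$ ensures that $\mathbb E_s\theta_s\ge c\eta\|\boldsymbol\Delta\|^2$. Also, $\mathbb E_s\theta_s^2\le C\eta^2B^2\|\boldsymbol\Delta\|^2$.

For $|\theta|\le1/2$, we have $\ln(1+\theta)\ge\theta-\theta^2$. Thus, for a sufficiently small fixed $\eta$,
$$\mathbb E_s\ln(1+\theta_s)\ge c\|\boldsymbol\Delta\|^2\ge c(1-q^s)^2 ,$$
where the last step uses $h_s>0$. By (7), the function $W=\ln q^s$ has drift
$$\mathcal DW\ge c(1-q^s)^2-C\epsilon$$
under every control.

Componentwise, $\mathbf q_{k+1}\ge\frac12\mathbf P\mathbf q_k$. By irreducibility, every entry of $\mathbf P^n$ is at least $c\epsilon^n$. Together with $\mathbf q_0=\boldsymbol\pi$, this gives $|W(\mathbf q_k)|\le C\ln(1/\epsilon)$ for all $k$. The proof of Lemma 2 applies unchanged to (6), so
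$$\langle(1-q^s)^2\rangle\le C\epsilon\ln(1/\epsilon).$$
Finally, $1-p^s\le\frac32(1-q^s)$, the squared error is at most $2(1-p^s)^2$, and a detection error requires $1-p^s\ge1/2$. Both bounds follow. ∎
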